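# The price of oracle efficiency in fixed-design online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariates of an online learning problem are known in advance, empirical risk minimisation over a class $F$ yields regret $O(\sqrt{n\log|F|})$ in $n$ rounds. For realisable labels, and for the squared and logarithmic losses, the minimax regret is only $O(\log|F|)$. We show that an optimisation oracle cannot deliver these fast rates. For every $\varepsilon\in(0,1)$ and $n^\varepsilon\le d\le n$, any learner making at most $\exp(d^{1-\varepsilon})$ oracle calls incurs loss $\Omega_\varepsilon(\sqrt{nd})$ on a realisable sequence for some class with $\log|F|\le d$. Two calls per round are therefore rate-optimal until the budget approaches the cost of listing the class. We also determine the oracle-efficient rate for adversarial covariates on a finite domain. Under the logarithmic loss the obstruction persists for convex classes, where no oracle-efficient learner has regret polynomial in the minimax regret and $\log n$. The lower bounds are unconditional and allow randomised, improper learners with unlimited computation.

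## 1 Introduction

Many online learning methods reach their hypothesis class only through an offline solver. This separates the sequential part of a problem from its optimisation part, and makes exponentially large classes usable (e.g. Kalai and Vempala, 2005). A basic question is how much accuracy this restricted access costs.

A particularly favourable setting is that of a fixed design, also called transductive online learning (Ben-David et al., 1997), in which only the labels arrive sequentially. Kakade and Kalai (2005) show that an offline learner then suffices for sublinear regret. Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012) attain the Rademacher rate, which is $O(\sqrt{n\log|F|})$ for a finite class.

Much faster rates are possible with explicit access to the class. Halving makes at most $\log_2|F|$ mistakes on realisable labels (Littlestone, 1988), and exponential weights have regret $O(\log|F|)$ under the squared and logarithmic losses (Vovk, 1990). Under the logarithmic loss, Shtarkov (1987) gives the exact minimax regret of any class; see Mourtada (2023) for its geometry in the Gaussian model. Efficient algorithms with fast rates are known for particular classes, such as isotonic functions (Kotłowski et al., 2016) and linear models (Qian et al., 2024). The latter authors note that analysing Shtarkov's sum is not known to give polynomial-time predictors. For general classes with smoothed covariates, Bhatt et al. (2023) obtain logarithmic minimax regret but only polynomial regret from a maximum likelihood oracle.

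Existing lower bounds do not explain this gap. Those of Hazan and Koren (2016) and Kozachinskiy and Steifer (2024) use covariates that the learner cannot examine in advance. Those of Haghtalab et al. (2022) and Block et al. (2022) apply to running times smaller than the size of the domain. Foster et al. (2024) consider a weaker oracle, which promises only small offline estimation error. For a fixed design, the closest work is Attias et al. (2025). They show that $O(n^{\mathrm{VC}+1})$ calls give the optimal mistake bound, and prove lower bounds of order $n$ on the number of calls. To our knowledge, it has remained open whether polynomially many calls suffice for fast rates.

### 1.1 List of contributions

We answer this question in the negative.

- For finite classes with $\log|F|\le d$, Theorem 2 gives a lower bound of order $\sqrt{nd}$ against $\exp(d^{1-\varepsilon})$ calls, matching the known upper bound. It holds for realisable labels revealed in a known order. Loss $n^{1/2-\varepsilon}$ is unavoidable with quasi-polynomially many calls even when $\log|F|$ is poly-logarithmic in $n$.

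- For adversarial covariates on a domain of size $n$, Corollary 3 gives regret of order $T^{1/2}(nd)^{1/4}$ over $T$ rounds. The algorithm of Haghtalab et al. (2022) is thus optimal even among improper learners making super-polynomially many calls.

- For convex classes under the logarithmic loss, Theorem 4 shows that the oracle-efficient regret can exceed any fixed power of the minimax regret.

**Notation.** Write $[m]=\{1,\ldots,m\}$. Logarithms are natural unless a base is shown. The support function of a compact set $F$ is $h_F(a)=\max_{f\in F}\langle a,f\rangle$. For $a\in\mathbb R^m$, $\beta\ge0$ and $\xi$ uniform on $\{\pm1\}^m$, define the quantile
$$\Gamma_\beta(a)=\max\{t:\mathbb P(\langle a,\xi\rangle\ge t)\ge e^{-\beta}\}.$$
The symbol $C_r$ denotes a constant depending only on $r$, whose value may change.

## 2 Problem formulation

### 2.1 Setup and regret

As the covariates and their order are known, we identify a hypothesis with its vector of predictions, and a class with a nonempty compact set $F\subset[0,1]^n$. In round $t\in[n]$, the learner predicts $p_t\in[0,1]$ and then observes $y_t\in\{0,1\}$. Its regret under a loss $\ell$ is
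$$\sum_{t=1}^n\ell(p_t,y_t)-\min_{f\in F}\sum_{t=1}^n\ell(f_t,y_t).$$
We consider the squared, absolute and logarithmic losses, which satisfy
$$(p-y)^2\le|p-y|\le-\log(1-|p-y|).\tag{1}$$
The absolute loss is the mistake probability of a randomised binary prediction. The labels are *realisable* if $y\in F$, in which case regret equals cumulative loss. Under the logarithmic loss, the minimax regret of a learner that knows $F$ is (Shtarkov, 1987)
$$\mathcal R(F)=\log\sum_{y\in\{0,1\}^n}\max_{f\in F}\prod_{t=1}^nf_t^{y_t}(1-f_t)^{1-y_t}.\tag{2}$$

### 2.2 Oracle access

**Definition 1 (Oracle and $Q$-query learner).** An oracle for $F$ is a map $\mathcal O$ with $\mathcal O(a)\in\arg\max_{f\in F}\langle a,f\rangle$ for all $a\in\mathbb R^n$. A $Q$-query learner is a randomised prediction rule that accesses $F$ only through $\mathcal O$ and makes at most $Q$ calls in total, whatever answers it receives.

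Queries may be adaptive and may place arbitrary real weights on past and future rounds. Each answer is a complete vector in $F$. An oracle for $F$ is also an oracle for its convex hull $\operatorname{conv}F$.

*Remark 1.* If $F\subset\{0,1\}^n$, every objective $\sum_t\ell_t(f_t)$ is affine in $f$. One call therefore implements weighted empirical risk minimisation for any loss. With large weights, it also implements maximum likelihood or a consistency check. The learner can enforce lexicographic tie-breaking by perturbing $a$, so our results for finite classes do not depend on how ties are broken.

## 3 A recursive construction of hard classes

All our lower bounds use the random class in Algorithm 1. It has the following building block.

**Definition 2 (Embedding).** A map $\phi:\mathbb R^m\to\mathbb R^w$ is an embedding if there are positions $\pi(1)<\cdots<\pi(m)$ and fixed signs such that $\phi(x)_{\pi(l)}=\pm x_l$, while all other coordinates of $\phi(x)$ are constant.

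> **Algorithm 1.** Random instance $(F,f^*)$ of depth $r$.
>
> **Require:** A finite base set $Z\subset\mathbb R^{n_0}$ and a number $s$ of windows. For each level $\ell\in[r]$: a window length $w_\ell$, a distribution of embeddings $\mathbb R^{n_{\ell-1}}\to\mathbb R^{w_\ell}$, and distributions of compact decoy sets $D_j\subset\mathbb R^{(s-j)w_\ell}$, $j\in[s]$. Here $n_\ell=sw_\ell$, and $D_s$ consists of the empty vector.
>
> **S1.** At level $0$, let $F=Z$ and draw the target uniformly from $Z$.
>
> **S2.** At level $\ell$, independently draw instances $(F_j,f_j^*)$ of level $\ell-1$, embeddings $\phi_j$ and decoy sets $D_j$, for $j\in[s]$. Put $G_j=\phi_j(F_j)$ and $g_j=\phi_j(f_j^*)$, and set
> $$F=\bigcup_{j=1}^s\{(g_1,\ldots,g_{j-1})\}\times G_j\times D_j,\qquad f^*=(g_1,\ldots,g_s).$$
>
> **Ensure:** The instance of level $r$.

All the distributions we use have finite support, and $f^*\in F$ by induction. The components play the following roles.

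**Fresh coordinates.** The recursion has $s^r$ leaves $b\in[s]^r$, which we order lexicographically. Leaf $b$ has its own uniform target $z_b\in Z$. Up to signs, $z_b$ appears in $f^*$ on a set $I_b$ of $n_0$ coordinates, which we call fresh. The sets $I_b$ occur in the order of the leaves.

**Decoys.** The $j$th piece of $F$ agrees with the target before window $j$, contains a full smaller instance in that window, and continues with $D_j$. The continuations of the later pieces form the set
$$F_{>j}=\bigcup_{i>j}\{(g_{j+1},\ldots,g_{i-1})\}\times G_i\times D_i.$$
Any member of a later piece would reveal $g_j$. We choose $D_j$ so that it outscores $F_{>j}$ on any given query with high probability. The oracle then never needs to return such a member. Hiding later stages behind earlier ones is a familiar device in oracle lower bounds (e.g. Nemirovski, 1994). The difficulty here is to do so while keeping the class statistically simple.

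### 3.1 Finite classes

We work on $\{\pm1\}$ and pass to $\{0,1\}$ by $x\mapsto(1+x)/2$, which preserves maximisers. Fix positive integers $r,s,k$, and put
$$n_0=rsk,\qquad Z=\{\pm1\}^{n_0},\qquad q=117rs,\qquad w_\ell=qn_{\ell-1}.$$
We require
$$n_r=rsk(117rs^2)^r\le n,\qquad k\ge\log\{2(n+1)^2\},\tag{3}$$
and append constant coordinates to reach length $n$.

**Sparse embeddings.** Split a window into $n_{\ell-1}$ consecutive groups of size $q$. Independently draw $\pi(l)$ uniformly from group $l$, and a uniform sign vector $\sigma$. Set $\phi(x)_{\pi(l)}=\sigma_{\pi(l)}x_l$, and $\phi(x)_i=\sigma_i$ elsewhere.

**Decoy sets.** Let $\beta_j=115k(s-j)$. For $j<s$, Lemma 11 and (3) give a set $D_j^\circ$ of at most $e^{\beta_j+k}$ sign vectors with $h_{D_j^\circ}\ge\Gamma_{\beta_j}$ everywhere. Obtain $D_j$ by multiplying all its members coordinatewise by one uniform sign vector. Since $\Gamma_{\beta_j}$ is invariant under sign changes, we always have
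$$h_{D_j}(a)\ge\Gamma_{\beta_j}(a)\quad\text{for all }a.\tag{4}$$

*Remark 2.* Sparsity makes an embedded class look to a linear query like only $e^{O(k)}$ random points. Each level therefore *adds* $O(sk)$ to $\log|F|$, while it *multiplies* the number of fresh coordinates by $s$ and the length by $O(rs^2)$. This is the origin of the exponent $1/2$.

### 3.2 Convex classes

Here a coordinate represents the expected number of ones in a block of rounds. Fix integers $r\ge1$ and $s\ge2^{r^2}$. Put $A=s^{1/r}/4$, $Z=\{0,1\}$ and $w_\ell=2^rn_{\ell-1}$, so that $n_\ell=(2^rs)^\ell$. Define
$$m_0=1,\qquad\zeta_\ell=\frac1{36n_\ell^2},\qquad B_\ell=\frac{rm_{\ell-1}^3}{\zeta_\ell^2},\qquad m_\ell=B_\ell+m_{\ell-1}.$$

**Embeddings with a background.** Since $n_{\ell-1}\le s^r$, we may label each $l\in[n_{\ell-1}]$ by a distinct tuple $(l_1,\ldots,l_r)\in[s]^r$. Index a window by $(l,c)\in[n_{\ell-1}]\times\{\pm1\}^r$, ordered first by $l$. For $u\in[-1,1]^{r\times s}$, define the background
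$$\psi(u)_{l,c}=\frac{B_\ell}{2r}\sum_{\nu=1}^r(1-c_\nu u_{\nu,l_\nu})\in[0,B_\ell].$$
If $u$ is a sign matrix, then for each $l$ the background vanishes at exactly one position $\pi(l)=(l,c)$. Draw such a $u$ uniformly, and let $\phi(x)$ equal $x_l$ at $\pi(l)$ and $\psi(u)$ elsewhere.

**Decoy sets.** Let
$$U=\Big\{u\in[-1,1]^{r\times s}:\sum_{\nu,i}u_{\nu,i}^2\le A\Big\},\qquad E=\psi(U)+[0,m_{\ell-1}]^{w_\ell},\qquad D_j=E^{s-j}.$$
The set $E$ is convex, and a class of level $\ell$ lies in $[0,m_\ell]^{n_\ell}$.

Finally, let $N=2m_r$. Replace each coordinate $x_i$ of a point of $\operatorname{conv}F$ by $N$ consecutive predictions $x_i/N$. This gives a convex class $K\subset[0,1/2]^{Nn_r}$, with $Nn_r\le s^{C_r}$. The replacement is linear, so an oracle for $F$ provides one for $K$.

## 4 Theoretical properties

### 4.1 Oracle simulation

We first isolate the property needed from the decoys. Lemmas 5 and 8 verify it for the two constructions.

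**Assumption 1 (Domination).** At every level, for every $j<s$, every possible value $D$ of $D_j$ and every fixed $a$,
$$\mathbb P\{h_{F_{>j}}(a)>h_D(a)\}\le\delta.$$

For each leaf $b$ we define a $\sigma$-field $\mathcal P_b$ of exposed information and a visible class $V_b\subset F$. At level $0$, $\mathcal P_b$ is trivial and $V_b=Z$. For $b=(j,b')$, let $\mathcal P^{(j)}_{b'}$ and $V^{(j)}_{b'}$ be these objects for the $j$th smaller instance. Then $\mathcal P_b$ is generated by all random choices with index $i<j$ in **S2**, together with $\phi_j$, $D_j$ and $\mathcal P^{(j)}_{b'}$. The class $V_b$ is the union of the first $j-1$ pieces of $F$ and
$$\{(g_1,\ldots,g_{j-1})\}\times\phi_j(V^{(j)}_{b'})\times D_j.$$
Induction on the level gives three facts.

- **(F1)** Both $\mathcal P_b$ and $V_b$ increase with $b$, and the last $V_b$ is $F$. The targets of earlier leaves are $\mathcal P_b$-measurable.
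- **(F2)** The field $\mathcal P_b$ determines $V_b$, $I_b$, the signs on $I_b$, and every coordinate of $f^*$ outside $I_b$ that precedes $\max I_b$.
- **(F3)** The target $z_b$ is independent of $\mathcal P_b$.

Let $\mathcal O_b(a)$ be the lexicographically largest maximiser of $\langle a,\cdot\rangle$ over $V_{\tilde b}$, where $\tilde b\le b$ is the first leaf with $h_{V_{\tilde b}}(a)=h_{V_b}(a)$. This map is $\mathcal P_b$-measurable. For the last leaf it is an oracle for $F$, which we take as $\mathcal O$.

Let $\omega$ collect the learner's randomness and any label noise, both independent of the instance. Call an environment *causal* if it runs through consecutive epochs indexed by the leaves, such that the lengths of the epochs up to $b$, and all data shown in them, are determined by $(\mathcal P_b,z_b,\omega)$. The *real run* answers queries with $\mathcal O$. The *ideal run* answers the queries of epoch $b$ with $\mathcal O_b$.

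**Proposition 1.** *Under Assumption 1, for any causal environment and any $Q$-query learner, the real and ideal runs coincide through the last epoch with probability at least $1-r\delta Q$.*

The proof is in Appendix A.

### 4.2 Regret for finite classes

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $\alpha\ge2$. There is $c_\varepsilon>0$ such that the following hold for all sufficiently large $n$.*

1. *Let $n^\varepsilon\le d\le n$. For every $\exp(d^{1-\varepsilon})$-query learner, there are a class $F\subset\{0,1\}^n$ with $\log|F|\le d$, an oracle for $F$ and labels $y\in F$ such that*
$$\mathbb E\sum_{t=1}^n(p_t-y_t)^2\ge c_\varepsilon\sqrt{nd}.$$
2. *For every $\exp\{(\log n)^\alpha\}$-query learner, the same holds with $\log|F|\le(\log n)^{\alpha+2+1/\varepsilon}$ and lower bound $n^{1/2-\varepsilon}$.*

*By (1), both bounds also hold for the absolute and logarithmic losses.*

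The proof is in Appendix B. The first part is sharp in the loss. The randomised minimax forecaster of Cesa-Bianchi and Shamir (2011) uses two calls per round and has expected absolute-loss regret $O(\sqrt{n\log|F|})$. For binary classes and labels, (1) gives the same bound under the squared loss. For both losses, the worst-case regret is therefore of order $\sqrt{nd}$ throughout the range
$$2n\le Q\le\exp(d^{1-\varepsilon}).$$
On realisable labels, clipping the predictions gives the same rate under the logarithmic loss up to a factor $\log n$.

The query budget is also close to the largest possible. With $2n|F|\le2ne^d$ consistency checks on prefixes, a learner can list $F$ and then attain loss $O(d)$.

The construction applies equally when the environment reveals a point $i_t\in[n]$ in each of $T$ rounds, with repetitions allowed, and $f$ predicts $f_{i_t}$.

**Corollary 3.** *Let $\varepsilon,n,d$ be as in Theorem 2.1 and let $T\ge1$. For every $\exp(d^{1-\varepsilon})$-query learner, there are $F\subset\{0,1\}^n$ with $\log|F|\le d$, an oracle and a fixed sequence $(i_t,y_t)_{t\le T}$ on which the expected absolute-loss regret is at least*
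$$c'_\varepsilon\min\{T,\ T^{1/2}(nd)^{1/4}\},$$
*where $c'_\varepsilon>0$ depends only on $\varepsilon$.*

This matches the oracle-efficient upper bound $O(T^{1/2}(nd)^{1/4})$ of Haghtalab et al. (2022). Exponential weights attain $O(\sqrt{Td})$, so for $T\ge\sqrt{nd}$ oracle access costs a factor of order $(n/d)^{1/4}$.

### 4.3 Regret for convex classes

Over a convex class, the cumulative logarithmic loss is a convex function on a convex set. One might expect this to remove the obstruction. It does not.

**Theorem 4.** *For every positive integer $\kappa$ there is $c>0$ such that, for all sufficiently large $n$, some $R\ge n^c$ has the following property. For every $\exp(n^c)$-query learner, there are a compact convex class $K\subset[0,1]^n$ with $\mathcal R(K)\le R$, an oracle for $K$ and a label sequence on which the expected logarithmic-loss regret is at least $R^\kappa$.*

The proof is in Appendix C. With polynomially many calls, no learner can therefore guarantee regret $\operatorname{poly}(\mathcal R(K),\log n)$, or regret $n^{o(1)}\{1+\mathcal R(K)\}$, over all convex classes. The labels in the proof are drawn from a member of $K$, so the lower bound also holds for cumulative Kullback–Leibler risk in a well-specified model.

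*Remark 3.* A convex hull is usually much harder to compete with than the set that generates it. The background prevents this. Once a mixture gives even a small weight to early pieces, their decoys add enough variance to mask the smaller instances in all later windows. Only one smaller instance per level then contributes to the regret.

## 5 Conclusion

Knowing the design makes the Rademacher rate available from an optimisation oracle. We have shown that it does not make fast rates available, either for finite classes or, under the logarithmic loss, for convex classes.

Several questions remain. Our bounds concern oracle access, and do not exclude efficient algorithms for explicitly described classes. They also use a prescribed order, and do not cover independent covariates with adversarial labels. Finally, the exponent $c$ in Theorem 4 decreases with $\kappa$. We do not know whether convex classes with poly-logarithmic minimax regret can force polynomial regret.

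# Appendices

Appendix A proves the simulation result. Appendices B and C treat finite and convex classes, respectively, and Appendix D contains two auxiliary lemmas.

## A Proof of Proposition 1

**Step 1: A fixed query.** We show by induction that, for an instance of level $\ell$, any leaf $b$ and any fixed $a$,
$$\mathbb P\{h_F(a)>h_{V_b}(a)\mid\mathcal P_b,z_b\}\le\ell\delta.\tag{5}$$
At level $0$ we have $V_b=F$. Otherwise let $b=(j,b')$, and write $a_j$ and $a_{>j}$ for the parts of $a$ in window $j$ and in the later windows.

The set $F_{>j}$ is independent of $(\mathcal P_b,z_b)$, which determines $D_j$. By Assumption 1, except with conditional probability $\delta$,
$$h_{F_{>j}}(a_{>j})\le h_{D_j}(a_{>j}).$$
Since $g_j\in G_j$, no later piece of $F$ then scores more than the $j$th piece. If $j=s$, there is no later piece.

Next, $\langle a_j,\phi_j(x)\rangle$ equals a constant plus $\langle a',x\rangle$, where $a'$ is determined by $a$ and $\phi_j$. By independence, the conditioning affects the $j$th smaller instance only through $(\mathcal P^{(j)}_{b'},z_b)$. By induction, $\langle a',\cdot\rangle$ has a maximiser over $F_j$ in $V^{(j)}_{b'}$, except with conditional probability $(\ell-1)\delta$. In that case the $j$th piece has a maximiser in $V_b$. All earlier pieces lie in $V_b$, so (5) follows.

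**Step 2: Adaptive queries.** By (F1), (F2) and causality, the ideal run through epoch $b$ is determined by $(\mathcal P_b,z_b,\omega)$. As $\omega$ is independent of the instance, (5) applies conditionally to each query of that epoch. The expected number of its queries with $h_F(a)>h_{V_b}(a)$ is thus at most $r\delta$ times the expected number of its queries.

Summing over epochs, such a query occurs with probability at most $r\delta Q$. Every other query has $\mathcal O_b(a)=\mathcal O(a)$ by the choice of tie-breaking. If no such query occurs, the two runs therefore coincide. ∎

## B Theoretical guarantees for finite classes

### B.1 Regret lower bounds

*Proof of Theorem 2.* Consider the construction of Section 3.1 under (3). It has $M=rsk\cdot s^r$ fresh coordinates.

**Step 1: Size of the class.** Since $s\le n\le e^k$, each level multiplies the bound on the cardinality by at most
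$$s\max_j|D_j|\le se^{115k(s-1)+k}\le e^{115sk}.$$
At every level we therefore have
$$\log|F|\le n_0\log2+115rsk\le116rsk\le(q-1)k.\tag{6}$$

**Step 2: Loss of the learner.** Let $y=(1+f^*)/2$, and end epoch $b$ at round $\max I_b$. This environment is causal by (F1) and (F2). Lemma 5 gives Assumption 1 with $\delta=5se^{-k}$. For $Q\le e^{k/2}$, (3) yields
$$r\delta Q\le5rs/n\le1/8.\tag{7}$$

In the ideal run, the prediction at the $l$th coordinate of $I_b$ is determined by $\mathcal P_b$, $\omega$ and the first $l-1$ entries of $z_b$. Given these, the label is a fair bit by (F3), so the expected squared loss is at least $1/4$. The loss lies in $[0,1]$, so by Proposition 1 its expectation in the real run is at least $1/8$. Summing over the fresh coordinates and averaging, some fixed instance has expected loss at least $M/8$.

**Step 3: Parameters for part 1.** Let $r=\lceil\varepsilon^{-2}\rceil$. If $n/d<(117r)^r$, use instead the instance of depth zero with $Z=\{\pm1\}^{\lfloor d\rfloor}$. Its oracle is independent of the target, so the loss is at least $\lfloor d\rfloor/4\ge c_\varepsilon\sqrt{nd}$. Otherwise set
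$$s=\Big\lfloor\frac{(n/d)^{1/(2r)}}{\sqrt{117r}}\Big\rfloor\ge1,\qquad k=\Big\lfloor\frac d{116rs}\Big\rfloor.$$
Then $n_r\le n$, and $\log|F|\le d$ by (6). Moreover $s\le n^{1/(2r)}\le d^{\varepsilon/2}$. For large $n$, it follows that $k$ exceeds both $2d^{1-\varepsilon}$ and $\log\{2(n+1)^2\}$. Step 2 therefore applies, with
$$M\ge\frac d{232}\cdot\frac{\sqrt{n/d}}{2^r(117r)^{r/2}}.$$

**Step 4: Parameters for part 2.** Let $k=\lceil2(\log n)^\alpha\rceil$ and $s=\lceil(\log n)^{1/\varepsilon}\rceil$. Take the largest $r$ for which the first inequality of (3) holds. For large $n$, we have $1\le r\le\log n$, the second inequality of (3) holds, and (6) gives the stated bound on $\log|F|$. Also $117(r+1)\le s^{2\varepsilon}$, so maximality of $r$ gives
$$n<(r+1)sk\cdot s^{(2+2\varepsilon)(r+1)}.$$
As $r,s,k$ are poly-logarithmic in $n$, we obtain $M\ge s^r\ge n^{1/(2+2\varepsilon)-o(1)}\ge8n^{1/2-\varepsilon}$. ∎

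*Proof of Corollary 3.* We use a standard repetition argument, as in Ben-David et al. (2009). Take the instance from Step 3 above, coded in $\{0,1\}$, and let $M$ be its number of fresh coordinates. Put
$$M'=\min\{M,T\},\qquad L=\lfloor T/M'\rfloor,\qquad\gamma=\frac1{6\sqrt L}.$$
Present each of the first $M'$ fresh coordinates $L$ times, in order. Each label independently equals the target bit with probability $1/2+\gamma$. This environment is causal. Fill any remaining rounds with fair labels, which contribute zero expected regret against $f^*$.

Each of the first $M'L$ rounds contributes $2\gamma\,\mathbb E|p_t-f^*_{i_t}|$. In the ideal run, the learner's view depends on $f^*_{i_t}$ only through at most $L$ noisy copies. The Kullback–Leibler divergence between the two laws of one copy is at most $16\gamma^2$. By Pinsker's inequality, the two laws of the view are within total variation $\sqrt{8L\gamma^2}\le1/2$.

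Hence $\mathbb E|p_t-f^*_{i_t}|\ge1/4$ in the ideal run, and it is at least $1/8$ in the real run by (7). The expected regret is at least $\gamma M'L/4\ge\sqrt{M'T}/34$. Averaging fixes the instance and the sequence. ∎

### B.2 Upper bound on $h_{F_{>j}}$

The definition of $\Gamma$ and independence give
$$\mathbb P\{\langle a,\xi\rangle>\Gamma_\beta(a)\}\le e^{-\beta},\qquad\Gamma_\beta(a')+\Gamma_{\beta'}(a'')\le\Gamma_{\beta+\beta'}\big((a',a'')\big).\tag{8}$$

**Lemma 5.** *The construction of Section 3.1 satisfies Assumption 1 with $\delta=5se^{-k}$.*

*Proof.* By (4), it suffices to prove that, for every $a$,
$$\mathbb P\{h_{F_{>j}}(a)>\Gamma_{\beta_j}(a)\}\le5(s-j)e^{-k}.\tag{9}$$
We use downward induction. Let $F_{>s}$ consist of the empty vector, so that (9) is trivial for $j=s$. Suppose it holds for $j$. We have
$$F_{>j-1}=(G_j\times D_j)\cup(\{g_j\}\times F_{>j}),$$
and we split $a=(a',a'')$ accordingly. Consider three events.

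- $h_{F_{>j}}(a'')\le h_{D_j}(a'')$. By (4) and (9), this fails with probability at most $5(s-j)e^{-k}$.
- $h_{G_j}(a')\le\Gamma_{113k}(a')$. By (6) and Lemma 6, applied conditionally on $F_j$, this fails with probability at most $4e^{-k}$.
- $h_{D_j}(a'')\le\Gamma_{\beta_j+2k}(a'')$. Each of the at most $e^{\beta_j+k}$ members of $D_j$ is uniformly distributed, so by (8) this fails with probability at most $e^{-k}$.

When all three hold, $g_j\in G_j$ and (8) give
$$h_{F_{>j-1}}(a)=h_{G_j}(a')+h_{D_j}(a'')\le\Gamma_{\beta_j+115k}(a)=\Gamma_{\beta_{j-1}}(a).\qquad∎$$

### B.3 Upper bound on $h_{\phi(G)}$

**Lemma 6.** *Let $k\ge1$, $q\ge36$ and $G\subset\{\pm1\}^m$ with $\log|G|\le(q-1)k$. For the sparse embedding $\phi$ and every $a\in\mathbb R^{mq}$,*
$$\mathbb P\{h_{\phi(G)}(a)>\Gamma_{113k}(a)\}\le4e^{-k}.$$

*Proof.* If $a$ has at most $36k$ nonzero entries, then $\Gamma_{113k}(a)=\|a\|_1$ and the claim is trivial. Otherwise take $u$ from Lemma 10 with $A=36k$. By that lemma, $h_{\phi(G)}(u)\le36k$ implies $h_{\phi(G)}(a)\le\langle a,u\rangle$. The following two steps therefore suffice.

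**Step 1: $\langle a,u\rangle\le\Gamma_{113k}(a)$.** Let $v_i=u_i$ if $|u_i|\le1/2$, and $v_i=\operatorname{sign}(u_i)$ otherwise. Then $\langle a,v\rangle\ge\langle a,u\rangle$. Let $\mathbb P_v$ be the law of independent signs $\xi_i$ with means $v_i$, and put $X=\langle a,\xi-v\rangle$. Coordinates with $|v_i|=1$ contribute nothing to $X$. For the others,
$$\mathbb E_v(\xi_i-v_i)^4=(1-v_i^2)(1+3v_i^2)\le3(1-v_i^2)^2.$$
Thus $\mathbb E_vX^4\le3(\mathbb E_vX^2)^2$, and Hölder's inequality gives $(\mathbb E_v|X|)^2\ge\mathbb E_vX^2/3$. Since $X$ is centred, either $X=0$ almost surely or, by Cauchy–Schwarz,
$$\mathbb P_v(X>0)\ge\frac{(\mathbb E_v|X|)^2}{4\,\mathbb E_vX^2}\ge\frac1{12}.$$
In both cases $\mathbb P_v(X\ge0)\ge1/12$.

Under the uniform law, the density of $\mathbb P_v$ has second moment $\prod_i(1+v_i^2)\le\exp(3\|u\|_2^2)=e^{108k}$, where we used $2\le e^{3/4}$. A second application of Cauchy–Schwarz gives
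$$\mathbb P(\langle a,\xi\rangle\ge\langle a,v\rangle)\ge e^{-108k}/144\ge e^{-113k}.$$

**Step 2: $h_{\phi(G)}(u)\le36k$ except with probability $4e^{-k}$.** Call $i$ heavy if $|u_i|>q^{-1/2}$, and light otherwise. Put
$$Y_1=\sum_{l:\,\pi(l)\text{ heavy}}|u_{\pi(l)}|,\qquad Y_2=q\sum_{l:\,\pi(l)\text{ light}}u_{\pi(l)}^2.$$
Each is a sum of independent variables in $[0,1]$, and so satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Each position is selected with probability $1/q$, whence $\mathbb EY_1\le36k/\sqrt q\le6k$ and $\mathbb EY_2\le36k$. By Markov's inequality, $Y_1\le13k$ and $Y_2\le73k$ except with probability $2e^{-k}$.

Fix such a $\pi$. We split $\langle u,\phi(x)\rangle$ into three parts.

- The selected heavy positions contribute at most $Y_1\le13k$.
- The unselected positions contribute a sum that does not depend on $x$. By Hoeffding's inequality, it is at most $\sqrt{72}\,k\le9k$ except with probability $e^{-k}$.
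- For fixed $x$, the selected light positions contribute a Rademacher sum of variance at most $73k/q$. It exceeds $13k\ge\sqrt{146}\,k$ with probability at most $e^{-qk}$. A union bound over $G$ leaves failure probability at most $e^{-k}$.

The total is at most $35k$, simultaneously for all $x\in G$. ∎

## C Theoretical guarantees for convex classes

*Proof of Theorem 4.* Use the construction of Section 3.2 with $r=3\kappa+1$. Since $Nn_r\le s^{C_r}$, we may take $s=\lfloor n^{1/C_r}\rfloor$ and append zero predictions to reach length $n$. This does not change (2). Put $R=s^3$. For large $n$, Lemma 9 gives $\mathcal R(K)\le R$, and Proposition 7 gives regret at least $s^r/64\ge R^\kappa$. For sufficiently small $c>0$, we have $R\ge n^c$ and the budget in Proposition 7 exceeds $\exp(n^c)$. ∎

### C.1 Regret lower bound

**Proposition 7.** *Let $Q\le e^{A/2}/(16rs)$. Every $Q$-query learner has expected logarithmic-loss regret at least $s^r/64$ on some instance of Section 3.2 and some label sequence.*

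*Proof.* Let $\theta^*\in K$ correspond to $f^*$, and set $y_t=\mathbb 1\{\omega_t<\theta_t^*\}$ for independent $\omega_t$ uniform on $[0,1]$. End epoch $b$ after the $N$ rounds of its fresh coordinate. In these rounds $\theta_t^*=z_b/N$. The environment is causal, so by Lemma 8 and Proposition 1 the two runs differ with probability at most $1/16$.

Writing $\operatorname{kl}$ for the binary Kullback–Leibler divergence, the expected regret is at least
$$\mathbb E\sum_t\operatorname{kl}(\theta_t^*,p_t)\ge\mathbb E\sum_t\big(\sqrt{\theta_t^*}-\sqrt{p_t}\big)^2.$$
Let $H_b$ be the part of the last sum over the $N$ fresh rounds of epoch $b$.

In the ideal run, let $S_b$ be the sum of the predictions that the learner would make in these rounds if all their labels were zero. Condition on $\mathcal P_b$, the learner's randomness and the earlier $\omega_t$. This fixes $S_b$, while $z_b$ remains a fair bit. With probability at least $1/2$, we thus have $|z_b-\sqrt{S_b}|\ge1/2$. Independently, with probability $(1-1/N)^N\ge1/4$, all $N$ variables $\omega_t$ exceed $1/N$, so that all $N$ labels are zero. When both events occur, the triangle inequality in $\mathbb R^N$ gives
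$$H_b\ge(z_b-\sqrt{S_b})^2\ge1/4.$$

In the real run, therefore, $\mathbb P(H_b\ge1/4)\ge1/8-1/16$, and $\mathbb EH_b\ge1/64$. Sum over the $s^r$ leaves, and average to fix the instance and the labels. ∎

**Lemma 8.** *The construction of Section 3.2 satisfies Assumption 1 with $\delta=se^{-A/2}$.*

*Proof.* Fix a window $i>j$, with query part $a_i$ and random sign matrix $u$. The score $\langle a_i,\psi(u)\rangle$ is a constant plus $\langle a',u\rangle$ for a fixed $a'$. If $a'$ has at most $A$ nonzero entries, then $h_U(a')=\|a'\|_1\ge\langle a',u\rangle$. Otherwise Lemma 10 gives $v\in U$ with $\|v\|_2^2=A$ such that
$$\mathbb P\{\langle a',u\rangle>\langle a',v\rangle\}\le\mathbb P\{\langle v,u\rangle>A\}\le e^{-A/2},$$
where the last step is Hoeffding's inequality.

Since $G_i\subset\psi(u)+[0,m_{\ell-1}]^{w_\ell}$, it follows that $h_{G_i}(a_i)\le h_E(a_i)$ except with probability $e^{-A/2}$. In window $i$, every member of $F_{>j}$ lies in $G_i\cup E$. By a union bound, $h_{F_{>j}}(a)\le\sum_{i>j}h_E(a_i)=h_{D_j}(a)$ except with probability $se^{-A/2}$. ∎

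### C.2 Upper bound on $\mathcal R(K)$

**Lemma 9.** *Every instance of Section 3.2 satisfies $\mathcal R(K)\le C_rs^2\log s$.*

*Proof.* Give a box $\prod_i[\underline x_i,\overline x_i]$ in the nonnegative orthant the weight
$$\prod_i\Big\{1+3\big(\sqrt{\overline x_i}-\sqrt{\underline x_i}\big)\Big\}.$$
Let $W(X)$ be the infimum of the total weight over finite covers of $X$ by such boxes. Concavity of the square root gives two properties.

- **(W1)** Scaling a box by a factor in $[0,1]$, or translating it by a nonnegative vector, does not increase its weight.
- **(W2)** Widening one side by $\zeta$ at both ends, truncated at zero, multiplies the weight by at most $1+6\sqrt\zeta$.

**Step 1: Reduction to $W$.** We use the classical link between (2) and Fisher information (cf. Rissanen, 1996). Let $P_x$ be the law of $N$ independent Bernoulli variables with mean $x/N\le1/2$. Its Fisher information in $x$ is $1/\{x(1-x/N)\}\le2/x$. By Cauchy–Schwarz,
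$$\sum_y\max_{\underline x\le x\le\overline x}P_x(y)\le1+\int_{\underline x}^{\overline x}\sum_y|\partial_xP_x(y)|\,dx\le1+2\sqrt2\big(\sqrt{\overline x}-\sqrt{\underline x}\big).$$
The sum in (2) is multiplicative over the sides of a box and subadditive over unions. Intersecting the boxes with $[0,m_r]^{n_r}$, we obtain $\mathcal R(K)\le\log W(\operatorname{conv}F)$.

**Step 2: Parametrising the hull.** Fix a level $\ell$, and abbreviate $\zeta=\zeta_\ell$, $B=B_\ell$, $w=w_\ell$ and $m'=m_{\ell-1}$. Note that $1+6\sqrt\zeta=1+1/n_\ell$. Let $X_i=\operatorname{conv}F_i$, and let $J_i$ be the linear part of $\phi_i$.

A point of $\operatorname{conv}F$ is a mixture, with weights $\lambda_1,\ldots,\lambda_s$, of points from the convex hulls of the $s$ pieces. Put $\Lambda_i=\sum_{j<i}\lambda_j$. Since $E$ is convex, window $i$ of this point lies in
$$v_i+\Lambda_i[0,m']^w+\lambda_iJ_i(X_i),\qquad v_i=\Lambda_i\psi(u_i)+\lambda_i\phi_i(0)+(1-\Lambda_{i+1})g_i,\tag{10}$$
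for some $u_i\in U$. Let $X(\vartheta)$ be the product of the sets (10), where $\vartheta=(\lambda,u_1,\ldots,u_s)$. The admissible $\vartheta$ form a subset of $[-1,1]^{s+rs^2}$, and the sets $X(\vartheta)$ cover $\operatorname{conv}F$.

**Step 3: Upper bound on $W(X(\vartheta))$.** Let $i^*$ be the unique index with $\Lambda_{i^*}<\zeta/m'\le\Lambda_{i^*+1}$. There are three cases.

- If $i<i^*$, the set (10) lies in $v_i+[0,\zeta]^w$.
- If $i=i^*$, it lies in $v_i+\lambda_iJ_i(X_i)+[0,\zeta]^w$. By (W1) and (W2), a cover of $X_i$ gives a cover of this set at a cost of a factor $1+1/n_\ell$ per coordinate.
- If $i>i^*$, it lies in the box $v_i+[0,m']^w$, and $v_i\ge(\zeta/m')\psi(u_i)$ coordinatewise.

In the last case, $\psi(u_i)_{l,c}<B/(4r)$ requires $c_\nu(u_i)_{\nu,l_\nu}>1/2$ for every $\nu$. At most $4A$ entries of $u_i$ exceed $1/2$ in absolute value. There are thus at most $(4A)^r=s$ such exceptional coordinates in the window, each contributing a factor of at most $1+3\sqrt{m'}$. At every other coordinate, the entry $v$ of $v_i$ satisfies
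$$v\ge\frac{\zeta B}{4rm'}=\frac{m'^2}{4\zeta},\qquad\sqrt{v+m'}-\sqrt v\le\frac{m'}{2\sqrt v}\le\sqrt\zeta.$$
Multiplying over all $n_\ell$ coordinates gives
$$W(X(\vartheta))\le e\,(1+3\sqrt{m'})^{s^2}\max_iW(X_i).\tag{11}$$

**Step 4: Discretisation.** Put $\eta=\zeta/\{(s+1)m_\ell\}$. The admissible parameters have an $\eta$-net in the supremum norm consisting of at most $(3/\eta)^{s+rs^2}$ admissible points.

Each point of (10) is a $\lambda$-mixture of $s$ vectors in $[0,m_\ell]^w$. Changing $\lambda$ by at most $\eta$ per entry moves it by at most $s\eta m_\ell$ per coordinate. Changing $u_i$ in the same way moves it by at most $B\eta/2$. Every $X(\vartheta)$ therefore lies within distance $\zeta$ of $X(\vartheta')$ for some net point $\vartheta'$. By (W2) and (11),
$$\log W(\operatorname{conv}F)\le\max_i\log W(X_i)+2+s^2\log(1+3\sqrt{m'})+(s+rs^2)\log(3/\eta).$$
Both $m'$ and $1/\eta$ are at most $s^{C_r}$, so each level adds at most $C_rs^2\log s$. At level $0$ we have $W([0,1])\le4$. Summing over the $r$ levels completes the proof. ∎

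## D Additional background

The first lemma is the decomposition behind the tail estimates of Montgomery-Smith (1990). The second is the ε-net argument of Haussler and Welzl (1987).

**Lemma 10.** *Let $A>0$, and let $a\in\mathbb R^m$ have more than $A$ nonzero entries. There are $\tau>0$ and $u\in[-1,1]^m$, with $\|u\|_2^2=A$ and $a_iu_i\ge0$ for all $i$, such that*
$$\langle a,x\rangle-\langle a,u\rangle\le\tau(\langle u,x\rangle-A)\quad\text{for all }x\in[-1,1]^m.$$

*Proof.* By continuity, choose $\tau$ with $\sum_i\min\{a_i^2/\tau^2,1\}=A$. Let $u$ be $a/\tau$ clipped coordinatewise to $[-1,1]$, and put $\rho=a-\tau u$. Whenever $\rho_i\ne0$, we have $u_i=\operatorname{sign}(\rho_i)$. Hence $\langle\rho,x\rangle\le\|\rho\|_1=\langle\rho,u\rangle$, which rearranges to the claim. ∎

**Lemma 11.** *For $m\ge1$ and $\beta\ge0$, there is $D\subset\{\pm1\}^m$ with $|D|\le2(m+1)^2e^\beta$ and $h_D(a)\ge\Gamma_\beta(a)$ for all $a\in\mathbb R^m$.*

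*Proof.* Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's lemma, they cut out at most $(2^m+1)^{m+1}\le2^{(m+1)^2}$ subsets of the cube. Draw $\lceil(m+1)^2e^\beta\rceil$ independent uniform points. They miss a given subset of measure at least $e^{-\beta}$ with probability at most $e^{-(m+1)^2}$. By a union bound, with positive probability they meet every halfspace of measure at least $e^{-\beta}$. This includes $\{x:\langle a,x\rangle\ge\Gamma_\beta(a)\}$ for every $a$. ∎
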